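\documentclass{amsart}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\usepackage[text={440pt,620pt},centering]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Kh}{\widehat K}
\newcommand{\Kt}{\widetilde K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bd}{bd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Randomized sparsification under total positivity]{Approximating Gaussian
Graphical Models under Total Positivity via Randomized Spectral Sparsification}
\author{Claude}
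\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A sparse graphical model is a good substitute for a dense one when the two
generate similar data. For a Gaussian model on $d$ variables that is
multivariate totally positive of order two (\MTP), spectral sparsification
gives an \MTP{} substitute with $O(d/\eps^2)$ edges, relative spectral error
$\eps$, and Kullback--Leibler error $O(d\eps^2)$. The last bound is small only
when the edge budget is quadratic in $d$.
We construct a random sparsifier that meets the same sign, size and spectral
guarantees on every run, and for which the law of a generated observation has
Kullback--Leibler error $O(d\eps^6)$. Consequently $O(d^{4/3})$ edges suffice
for any fixed accuracy in total variation. The construction adds some edges
between vertices at distance two. Without them it attains $O(d\eps^4)$.
We prove that both rates are optimal, and we determine the optimal rates for
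every number of observations drawn from the same sparsifier.
\end{abstract}
\maketitle

\section{Introduction}

In a Gaussian graphical model, the zeros of the precision matrix record
conditional independences \citep{Lau96}. The model is \MTP{} when all partial
correlations are nonnegative. This constraint regularizes maximum likelihood
estimation without a tuning parameter \citep{SH15,LUZ19,SGJ20}, but the fitted
graph may have too many edges to be interpreted.

Echave-Sustaeta Rodr\'iguez, Abiad and R\"ottger \citep{EAR26} proposed to thin
such a fit $\Kh$ with the spectral sparsifier of Batson, Spielman and
Srivastava \citep{BSS12}. Their main result is an \MTP{} matrix with
$O(d/\eps^2)$ edges that lies between $(1-\eps)\Kh$ and $(1+\eps)\Kh$, and whose
Gaussian is within Kullback--Leibler (KL) divergence $d\eps^2/2$ of the
original. The spectral error is free of the dimension, but the distributional
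error is not. To conclude that the two models generate similar data one needs
$\eps\lesssim d^{-1/2}$, and the edge bound is then of order $d^2$.

In this paper we strengthen the distributional guarantee and keep the other
conclusions, up to the constant in the edge count. We choose the sparsifier at
random, and we compare $n$ observations from $\Kh$ with $n$ observations
obtained by drawing one sparsifier and sampling from it. Table~\ref{tab:rates}
gives the worst-case KL divergence between these two laws, with matching upper
and lower bounds in every row. The result also has a consequence for a single
output. With $O(d^{4/3})$ edges, it is likely to assign nearly the correct
probability to any event specified in advance.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Sparsifier & $n=1$ & General $n$\\
\midrule
Deterministic (upper bound from \citep{EAR26}) & $d\eps^2$ & $nd\eps^2$\\
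Random subgraph & $d\eps^4$ & $nd\eps^2\min\{1,\eps^2+n\eps^4\}$\\
Random, new edges allowed & $d\eps^6$ & $nd\eps^2\min\{1,n\eps^4\}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Optimal order of the KL error for sparsifiers with $O(d/\eps^2)$ edges
and spectral error $\eps$.}
\label{tab:rates}
\end{table}

\paragraph{Related work.}
Spectral sparsification goes back to \citep{ST11,SS11,BSS12}, and the approach
of \citep{EAR26} was extended to Laplacian-constrained and H\"usler--Reiss
models in \citep{EAR26b}. The nearest precedent for our viewpoint is due to
Durfee, Peebles, Peng and Rao \citep{DPPR17}. They treat the sparsifier as a
random object and preserve the distribution of a random spanning tree with
about $d^{3/2}$ edges. We are not aware of an earlier result that gives either
of the last two rows of Table~\ref{tab:rates}. The Gaussian samplers of
\citep{CCLPT15} address a different task, since they return a factorization of
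the covariance and not a sparse graphical model.

Several of our tools are borrowed. Sparsification by repeated partial coloring
is due to Reis and Rothvoss \citep{RR20}, and versions with exact linear
constraints appear in \citep{JRT24,LWZ25,Fri26}. We use a random walk with
frozen coordinates as in \citep{LM15}. We control its spectral error by the
argument of Lau, Wang and Zhou \citep{LWZ25}, which builds on
\citep{ALO15,PV23}. The idea that stabilizing the degrees removes the leading
part of the sampling noise underlies the spectral sketches of \citep{CGP18}.
The bias caused by inverting a random sketch is studied in \citep{DLDM21}, and
the cliques with which we correct it have the form of those in Gaussian
elimination \citep{KS16}. Our contributions are a family of directions whose
noise and bias can both be controlled on arbitrary weighted graphs, the
transport analysis of the resulting walk, and the lower bounds.

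\section{Background}

\subsection{Gaussian graphical models and \MTP}
For a positive definite $d\times d$ matrix $K$, let $P_K=\mathcal N(0,K^{-1})$.
The \emph{edges} of $K$ are the pairs $\{i,j\}$ with $i\ne j$ and $K_{ij}\ne0$.
The law $P_K$ is \MTP{} exactly when $K_{ij}\le0$ for all $i\ne j$
\citep{LUZ19}. We then call $K$ an \MTP{} precision matrix.

Fix an input $\Kh$. For a random positive definite matrix $K$, put
\[
Q_n(K):=\EE\,P_K^{\otimes n},\qquad
\mathcal D_n(K):=\KL\bigl(P_{\Kh}^{\otimes n}\,\big\|\,Q_n(K)\bigr).
\]
Thus $Q_n(K)$ is the law of $n$ observations that share one draw of $K$. If $K$
is deterministic, then $\mathcal D_n(K)=n\KL(P_{\Kh}\|P_K)$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator
and Frobenius norms, $\langle X,Y\rangle=\tr(X^\top Y)$, $y^{\otimes2}=yy^\top$,
and $\preceq$ for the Loewner order. Unless stated otherwise, $C$ and $c$ are
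positive universal constants that may change between occurrences.

\subsection{Graphs, Laplacians, and spectral sparsification}\label{sec:lap}
For $e=\{i,j\}$ let $b_e$ be the difference of the $i$th and $j$th coordinate
vectors. A \emph{Laplacian} is a matrix $\sum_ew_eb_e^{\otimes2}$ with
$w_e\ge0$.

\begin{theorem}[\citep{BSS12}]\label{thm:bss}
Given a Laplacian $L$ on $d$ vertices and $\eps\in(0,1)$, one can compute in
polynomial time a Laplacian $\widetilde L$, supported on at most
$\lceil4d/\eps^2\rceil$ edges of $L$, such that
$(1-\eps)L\preceq\widetilde L\preceq(1+\eps)L$.
\end{theorem}

An \MTP{} precision matrix has an entrywise nonnegative inverse, so
$\xi=\Kh^{-1}\one$ is positive, and $\diag(\xi)\Kh\diag(\xi)$ has positive row
sums. All our conclusions are invariant under positive diagonal rescaling. As in
\citep{EAR26}, we may therefore assume that
\begin{equation}\label{eq:sddm}
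\Kh=D+\sum_ec_eb_e^{\otimes2},\qquad D\succ0\text{ diagonal},\quad c_e\ge0.
\end{equation}
Applying Theorem~\ref{thm:bss} to the Laplacian part yields the result that we
improve.

\begin{theorem}[\citep{EAR26}, Theorem 3.2 and Corollary 3.3]\label{thm:source}
For every \MTP{} precision matrix $\Kh$ and $\eps\in(0,1)$ there is an \MTP{}
precision matrix $K$ with $O(d/\eps^2)$ edges such that
\begin{equation}\label{eq:loewner}
(1-\eps)\Kh\preceq K\preceq(1+\eps)\Kh.
\end{equation}
If $\eps\le\frac12$, then $\mathcal D_1(K)\le d\eps^2/2$.
\end{theorem}

\section{Randomized sparsification of Gaussian \MTP{} precision matrices}
\label{sec:main}

The construction lets the edge weights perform a martingale until most of them
reach zero. Because the steps have mean zero, their first-order effect on the
density cancels on average. Two second-order effects remain.

The first is that a mixture of Gaussians has a nonzero fourth cumulant. Its
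largest part comes from fluctuations of the weighted degrees. We suppress it by
offsetting each change to an edge with small changes to other edges at its two
endpoints. The second effect is that an unbiased precision matrix has a biased
inverse. We show that this bias is close to a Laplacian on pairs of vertices
with a common neighbor. That Laplacian is accumulated during the walk,
sparsified, and added at the end.

\begin{theorem}[Randomized \MTP{} sparsification]\label{thm:main}
Let $\Kh$ be an \MTP{} precision matrix and $\eps\in(0,1)$. The random matrices
$K^\circ$ and $\Kt$ returned by Algorithm~\ref{alg:main} have the following
properties.
\begin{enumerate}
\item[(i)] On every run, both are \MTP{} precision matrices with at most
$Cd/\eps^2$ edges, and both satisfy \eqref{eq:loewner}. Every edge of $K^\circ$
is an edge of $\Kh$. Every edge of $\Kt$ joins vertices at distance at most two
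in the graph of $\Kh$.
\item[(ii)] For every $n\ge1$,
\[
\mathcal D_n(\Kt)\le Cnd\eps^2\min\{1,n\eps^4\},\qquad
\mathcal D_n(K^\circ)\le Cnd\eps^2\min\{1,\eps^2+n\eps^4\}.
\]
The same bounds hold with the two arguments of the KL divergence exchanged.
\end{enumerate}
\end{theorem}

No assumption is made on the condition number, the degrees or the weights of
$\Kh$, and the algorithm does not depend on $n$.

\begin{corollary}[Total variation and fixed queries]\label{cor:tv}
For $\alpha\in(0,1)$ and $n\ge1$, a suitable choice of $\eps$ gives at most
$Cd^{4/3}(n/\alpha)^{2/3}$ edges and
$\TV(P_{\Kh}^{\otimes n},Q_n(\Kt))\le\alpha$. Moreover, for every
$\eps\in(0,1)$ and every fixed measurable $f:\RR^d\to[0,1]$,
\[
\EE\Bigl(\int f\,dP_{\Kt}-\int f\,dP_{\Kh}\Bigr)^2\le C\sqrt d\,\eps^3 .
\]
\end{corollary}

In Algorithm~\ref{alg:main}, $C_0$ is a large universal constant. The directions
of the walk and its polynomial running time are described in
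Appendix~\ref{sec:walk}. All proofs are in Appendix~\ref{sec:proofs}.

\begin{algorithm}[ht]
\caption{Randomized sparsification of an \MTP{} precision matrix}
\label{alg:main}
\begin{algorithmic}[1]
\Require \MTP{} precision matrix $\Kh$; accuracy $\eps\in(0,1)$
\State \textbf{Scaling:} bring $\Kh$ to the form \eqref{eq:sddm}; set
$w_e\gets c_e$, $L\gets0$, $h\gets d^{-4}$
\While{the number $m$ of edges with $w_e>0$ exceeds $C_0d/\eps^2$}
\State \textbf{New round:} $x\gets0\in\RR^m$, $k\gets\lfloor m/(32d)\rfloor$
\While{more than $m/4$ coordinates satisfy $|x_e|<1-2h$}
\State compute the directions $(u_e)_{e\in J_1}$ and the Laplacian $\Lambda$
(Appendix~\ref{sec:walk})
\State $x\gets x\pm hu_e$, with $e$ uniform in $J_1$ and an independent fair sign
\State $L\gets L+h^2\Lambda/(kd)$
\EndWhile
\State $w_e\gets0$ if $x_e\le-1+2h$, and $w_e\gets w_e(1+x_e)$ otherwise
\EndWhile
\State \textbf{Reassembly:} $K^\circ\gets D+\sum_ew_eb_e^{\otimes2}$
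\State \textbf{Bias correction:} $\Kt\gets K^\circ+\widetilde L$, with
$\widetilde L$ obtained from $L$ by Theorem~\ref{thm:bss}
\State undo the scaling and \Return $K^\circ,\Kt$
\end{algorithmic}
\end{algorithm}

\subsection{Optimality of the log-likelihood loss}\label{sec:lower}
For data from $P_{\Kh}$, the quantity $\mathcal D_n(K)$ is the expected
log-likelihood lost by using the averaged model $Q_n(K)$. The next theorem shows
that no distribution over spectral sparsifiers loses less than ours, up to a
constant, even if negative partial correlations are allowed. It also shows that
the rate $d\eps^6$ requires both randomness and new edges.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
For every $\kappa\ge1$ there is $c=c(\kappa)>0$ such that, whenever $0<\eps\le c$
and $d\eps^2\ge1/c$, some $d\times d$ \MTP{} precision matrix $\Kh$ has the
following property. Let $K$ be any random symmetric matrix that almost surely
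satisfies \eqref{eq:loewner} and has at most $\kappa d/\eps^2$ edges. Then, for
every $n\ge1$:
\begin{enumerate}
\item[(i)] $\mathcal D_n(K)\ge cnd\eps^2\min\{1,n\eps^4\}$, and
$\TV(P_{\Kh},Q_1(K))\ge1-1/(cd\eps^6)$;
\item[(ii)] if almost surely all edges of $K$ are edges of $\Kh$, then
$\mathcal D_n(K)\ge cnd\eps^2\min\{1,\eps^2+n\eps^4\}$;
\item[(iii)] if $K$ is deterministic, then $\mathcal D_n(K)\ge cnd\eps^2$.
\end{enumerate}
\end{theorem}

By (i), the total variation distance tends to one when $d/\eps^2=o(d^{4/3})$.
Hence the exponent $4/3$ in Corollary~\ref{cor:tv} is optimal for this class of
sparsifiers.

\section{Discussion}

Spectral accuracy $\eps$ leaves considerable freedom in the choice of a
sparsifier. Using that freedom at random lowers the KL error of a generated
observation from order $d\eps^2$ to order $d\eps^6$, with total positivity and
the order of the edge count unchanged. The advantage decreases as more
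observations share one sparsifier, and it lasts until $n$ is of order
$\eps^{-4}$.

\paragraph{Limitations.}
The improved KL bounds concern the law averaged over the randomness of the
algorithm. A fixed output cannot beat $d\eps^2$ in the worst case, by
Theorem~\ref{thm:lower}(iii), and the function $f$ in Corollary~\ref{cor:tv}
must be chosen without seeing the output. Our constant in the edge count is much
larger than that of Theorem~\ref{thm:source}, and the running time is a
polynomial of high degree. The results are theoretical, and we report no
experiments. They do not cover the optional likelihood refit of \citep{EAR26}.

\appendix

\section{The random walk: mechanics and complexity}\label{sec:walk}

If $\Kh$ has at most $C_0d/\eps^2$ edges, the algorithm returns $\Kh$ and
Theorem~\ref{thm:main} is trivial. We assume otherwise. Then $d>2C_0/\eps^2$, so
$\eps\ge d^{-1/2}$ and $d$ is large. In every round $k\ge32$ and
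$32kd\le m\le64kd$.

Write $\overline X=\Kh^{-1/2}X\Kh^{-1/2}$, and let $G_i$ be the $i$th column of
$\Kh^{-1/2}$. With the weights $w$ at the start of a round, put
\[
v_e=\sqrt{w_e}\,(G_i-G_j)\quad(e=\{i,j\}),\qquad A_e=v_e^{\otimes2},\qquad
B(x)=\sum_ex_eA_e .
\]
The following proposition supplies the directions. Part (a) will control the
fourth cumulant, and part (b) the bias.

\begin{proposition}[Directions]\label{prop:dir}
Let $k\ge32$ be an integer. Let $J$ be a set of $4kd$ edges with positive weights
such that $\sum_{e\in J}A_e\preceq2I$ and $|v_e|^2\le1/k$ for $e\in J$. Let
$\mathcal U\subseteq\RR^J$ be a subspace of codimension at most three. One can
compute $J_0\subseteq J$ with $|J_0|\ge\frac32kd$, and vectors
$u_e\in\mathcal U$ for $e\in J_0$, such that
\[
\tfrac14\le|u_e|\le\tfrac32,\qquad \sum_{e\in J_0}u_e^{\otimes2}\preceq49I .
\]
Moreover, the matrices $B_e=B(u_e)$ satisfy the following for every
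$J_1\subseteq J_0$.
\begin{enumerate}
\item[(a)] $\|B_e\|_F\le1$, $\ \sum_{e\in J_1}B_e^2\preceq(C/k)I$, and
$\sum_{e,f\in J_1}\langle B_e,B_f\rangle^2\le Cd/k^3$.
\item[(b)] One can compute a Laplacian $\Lambda$, supported on pairs with a
common neighbor in $J$, such that $\overline\Lambda\preceq(C/k)I$ and
$\bigl\|\sum_{e\in J_1}B_e^2-\overline\Lambda\bigr\|_F^2\le Cd/k^3$.
\end{enumerate}
\end{proposition}

The spectral error within a round is tracked by the potential of
\citep{ALO15,LWZ25}, which we use in the form
\[
\Phi(X)=\min_{\theta>\|X\|}\Bigl\{\theta+\frac1m\tr(M_++M_-)\Bigr\},\qquad
M_\pm=(\theta I\mp X)^{-1}.
\]
Take $X=B(x)$, and from now on evaluate $M_\pm$ at the minimizing $\theta$.
Stationarity and Cauchy--Schwarz give
\begin{equation}\label{eq:res}
\tr(M_+^2+M_-^2)=m,\qquad\tr(M_++M_-)\le\sqrt{2dm},\qquad\|M_\pm\|\le d .
\end{equation}
Put $\Psi(Y)=\frac1m\sum_\pm\|M_\pm^{1/2}YM_\pm\|_F^2$. A step of the walk is
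prepared as follows, with all ties broken by a fixed rule.
\begin{enumerate}
\item Choose a set $J$ of $4kd$ edges that satisfy
\begin{equation}\label{eq:J}
|x_e|<1-2h,\qquad|v_e|^2\le32d/m,\qquad v_e^\top(M_++M_-)v_e\le32\sqrt{2d/m}.
\end{equation}
\item Apply Proposition~\ref{prop:dir} to the subspace $\mathcal U$ of vectors
$u$ supported on $J$ with
$\langle u,x\rangle=\langle u,\one\rangle=\langle B(u),M_+^2-M_-^2\rangle=0$.
\item Let $J_1$ consist of the $kd$ elements of $J_0$ with the smallest
$\Psi(B_e)$, and take the corresponding $\Lambda$.
\end{enumerate}

Number the steps of all rounds consecutively by $t$, and let $\EE_t$ be
expectation given the past. Starting from zero, define
\[
H_{t+1}=H_t\pm hB_e,\qquad
V_{t+1}=V_t+\EE_t(H_{t+1}-H_t)^2=V_t+\frac{h^2}{kd}\sum_{e\in J_1}B_e^2,
\]
where the edge and sign in the first formula are those drawn by the algorithm.
Let $H$, $V$ and $L$ denote the final values. For a random symmetric matrix $Y$
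with an independent copy $Y'$, put
\[
\mathcal C(Y)=\bigl(\EE\langle Y,Y'\rangle^2\bigr)^{1/2}
=\Bigl(\sum_{i,j,p,q}(\EE\,Y_{ij}Y_{pq})^2\Bigr)^{1/2}.
\]
This is the Hilbert--Schmidt norm of the second-moment operator of $Y$. We write
$\mathcal C_t$ for its conditional version.

\begin{proposition}[Bounds along every run]\label{prop:path}
If $C_0$ is large enough, the algorithm is well defined and makes at most
$40d^2/h^2$ steps. On every run, $\overline{K^\circ}=I+H-\Gamma$ with
$\|\Gamma\|\le\eps^3/100$, and
\begin{gather*}
\max_t\|H_t\|\le\eps/100,\qquad\max_t\|V_t\|\le\eps^2/100,\qquad
\|\overline L\|\le\eps^2/100,\\
\|V-\overline L\|_F+\sum_t\mathcal C_t(H_{t+1}-H_t)\le C\sqrt d\,\eps^3 .
\end{gather*}
\end{proposition}

There are therefore $O(d^{10})$ steps. Each consists of polynomially many
arithmetic operations, spectral decompositions of matrices of polynomial size,
and one scalar convex minimization. The running time is polynomial in the
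real-number model with these primitives.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Appendix~\ref{sec:walk}}

\begin{proof}[Proof of Proposition~\ref{prop:dir}]
Since $4kd\le d^2/2$, we have $d\ge8k$.

\emph{Step 1: thresholds.} Split each vertex $i$ into
$\lceil\deg_J(i)/(8k)\rceil$ copies of degree at most $8k$, each carrying the
vector $G_i$. The result is a simple graph with edge set $J$ and at most $2d$
vertices. The matrices $A_e$ are unchanged. We work in this graph.

A \emph{core} is a nonempty subgraph of minimum degree at least $k$. Let $t_i$ be
the largest $t$ such that $i$ lies in a core whose weights are all at least $t$,
with $t_i=0$ if $i$ lies in no core. For each candidate $t$, this is tested by
discarding the edges of weight below $t$ and repeatedly deleting vertices of
degree below $k$. If $t_i>0$, choose a set $N_i$ of $k$ neighbors of $i$ in a
core attaining $t_i$. Then
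\begin{equation}\label{eq:thr}
w_{il}\ge t_i\quad\text{and}\quad t_l\ge t_i\qquad(l\in N_i).
\end{equation}
Call $e=\{i,j\}$ \emph{light} if $w_e\le\min\{t_i,t_j\}$. An edge of minimum
weight in a core is light. The other edges therefore contain no core, so there
are at most $2d(k-1)$ of them. Hence at least $2kd$ edges are light. In the rest
of the proof, $e$ ranges over light edges unless stated otherwise, and vertex
indices range over $\{i:t_i>0\}$.

\emph{Step 2: removing a subspace of small dimension.} Let $X$ be the matrix with
rows $\sqrt{kt_i}\,G_i^\top$. Let $T_{il}=k^{-1}\sqrt{t_i/t_l}$ for $l\in N_i$,
and $T_{il}=0$ otherwise. An edge occurs at most twice as $\{i,l\}$ with
$l\in N_i$. By Cauchy--Schwarz and \eqref{eq:thr},
\[
|(I-T)Xy|^2=\sum_ikt_i\Bigl(\frac1k\sum_{l\in N_i}\langle G_i-G_l,y\rangle\Bigr)^2
\le\sum_i\sum_{l\in N_i}\langle v_{il},y\rangle^2\le4|y|^2 .
\]
Also $T_{il}\le1/k$, so $\|T\|_F^2\le2d/k$, and at most $8d/k$ singular values of
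$T$ exceed $\frac12$. Let $\Pi$ be the orthogonal projection onto the space of
$y\in\RR^d$ for which $Xy$ is orthogonal to the corresponding right singular
vectors. Then $I-\Pi$ has rank at most $8d/k$. On the range of $\Pi$ we have
$|TXy|\le\frac12|Xy|$, and hence $|Xy|\le4|y|$. The vectors $g_i=\Pi G_i$ and
$a_i=\sqrt{kt_i}\,g_i$ thus satisfy, for all scalars $y_i$ and $Y_{il}$,
\begin{equation}\label{eq:bessel}
\sum_ia_i^{\otimes2}\preceq16I,\qquad\Bigl|\sum_iy_ia_i\Bigr|\le4|y|,\qquad
\Bigl\|\sum_{i,l}Y_{il}a_ia_l^\top\Bigr\|_F\le16\|Y\|_F .
\end{equation}

\emph{Step 3: the directions.} Let $(\delta_f)_{f\in J}$ be the standard basis of
$\RR^J$, and put
\[
z_e=\delta_e-\sum_{i\in e}\sum_{l\in N_i}\frac{w_e}{kw_{il}}\,\delta_{\{i,l\}} .
\]
Each coefficient in the double sum is at most $1/k$, so
$|z_e-\delta_e|\le2/\sqrt k\le\frac12$. The nonnegative matrix with columns
$\delta_e-z_e$ has column sums at most $2$. Its row sums are at most $16$,
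because degrees are at most $8k$. Its norm is therefore at most $\sqrt{32}<6$,
which gives $\sum_ez_e^{\otimes2}\preceq49I$.

Let $u_e$ be the orthogonal projection of $z_e$ onto $\mathcal U$. Then
$|u_e|\le\frac32$, $\sum_eu_e^{\otimes2}\preceq49I$, and
$\sum_e|u_e-z_e|^2\le3\cdot49$. Let $J_0$ be the set of light edges with
$|u_e-z_e|\le\frac14$. These edges have $|u_e|\ge\frac14$, and
$|J_0|\ge2kd-2352\ge\frac32kd$.

For every linear map $\mathcal A$ from $\RR^J$ to a Euclidean space, the bound
$\sum_ez_e^{\otimes2}\preceq49I$ implies
\begin{equation}\label{eq:frame}
\sum_e|\mathcal Az_e|^2\le49\sum_{f\in J}|\mathcal A\delta_f|^2,
\end{equation}
and the same holds for the $u_e$. Taking $\mathcal Au=B(u)y$ for $y\in\RR^d$
gives $\sum_eB_e^2\preceq49\sum_{f\in J}A_f^2\preceq(98/k)I$. The Gram matrix of
$(A_f)_{f\in J}$ is nonnegative, with row sums
$\sum_{f'}\langle v_f,v_{f'}\rangle^2\le2/k$. Hence, for all $u\in\RR^J$ and all
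matrices $Y$,
\begin{equation}\label{eq:Bop}
\|B(u)\|_F^2\le\frac2k|u|^2,\qquad
\sum_e\langle B_e,Y\rangle^2\le\frac{98}k\|Y\|_F^2 .
\end{equation}
In particular $\|B_e\|_F\le1$.

\emph{Step 4: the main term of $B_e$.} For $e=\{i,j\}$ put
$\omega_e=w_e/\sqrt{t_it_j}\le1$ and
\[
O_e=-w_e(g_ig_j^\top+g_jg_i^\top)=-\frac{\omega_e}k(a_ia_j^\top+a_ja_i^\top),
\qquad R_e=B_e-O_e .
\]
We claim that
\begin{equation}\label{eq:rem}
\sum_e\|R_e\|_F^2\le Cd/k^2 .
\end{equation}
We pass from $B_e$ to $O_e$ in three stages. First, \eqref{eq:Bop} gives
$\sum_e\|B_e-B(z_e)\|_F^2\le C/k\le Cd/k^2$. Second,
$\|A_f-\Pi A_f\Pi\|_F^2=|v_f|^4-|\Pi v_f|^4\le\frac2k|(I-\Pi)v_f|^2$, so by
\eqref{eq:frame},
\[
\sum_e\|B(z_e)-\Pi B(z_e)\Pi\|_F^2\le\frac Ck\tr(I-\Pi)\le Cd/k^2 .
\]
Third, the terms $w_eg_i^{\otimes2}$ for $i\in e$ cancel in $\Pi B(z_e)\Pi$,
leaving
\[
\Pi B(z_e)\Pi-O_e=\sum_{i\in e}\frac{w_e}{kt_i}\sum_{l\in N_i}
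\Bigl(T_{il}(a_ia_l^\top+a_la_i^\top)-kT_{il}^2\,a_l^{\otimes2}\Bigr).
\]
Each inner sum has $3k$ coefficients of size at most $1/k$, and $w_e\le t_i$. By
\eqref{eq:bessel}, this matrix has Frobenius norm at most $Ck^{-3/2}$. There are
at most $4kd$ light edges, so \eqref{eq:rem} follows.

\emph{Step 5: proof of (a).} Distinct edges are distinct pairs of vertices, so
\eqref{eq:bessel} gives $\|\sum_ey_eO_e\|_F\le C|y|/k$. Consequently
$\|O_e\|_F\le C/k$ and $\sum_e\langle O_e,Y\rangle^2\le C\|Y\|_F^2/k^2$. For
light edges $e,f$ write
$\langle B_e,B_f\rangle=\langle O_e,O_f\rangle+\langle O_e,R_f\rangle
+\langle R_e,B_f\rangle$. With \eqref{eq:Bop} and \eqref{eq:rem} we obtain
\[
\sum_{e,f}\langle B_e,B_f\rangle^2
\le\frac C{k^2}\sum_e\|O_e\|_F^2+\frac Ck\sum_e\|R_e\|_F^2\le\frac{Cd}{k^3}.
\]
The other assertions of (a) were proved in Step 3.

\emph{Step 6: proof of (b).} From here on, edge sums run over $J_1$. Put
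\[
\mu_i=\frac1{k^2}\sum_{j:\{i,j\}\in J_1}\omega_{ij}^2|a_j|^2\le\frac{128}k,
\qquad\Omega=\sum_i\mu_ia_i^{\otimes2}\preceq\frac CkI .
\]
Expanding the squares gives
\[
\sum_eO_e^2=\Omega+\frac1{k^2}\sum_{e=\{i,j\}}\omega_e^2\langle a_i,a_j\rangle
(a_ia_j^\top+a_ja_i^\top)\preceq2\Omega .
\]
By \eqref{eq:bessel}, $\|\sum_eO_e^2-\Omega\|_F^2\le Cd/k^3$. Next,
$B_e^2-O_e^2=B_eR_e+R_eO_e$. For symmetric matrices $X_e$ and $Y_e$, block
multiplication shows that
$\|\sum_eX_eY_e\|_F^2\le\|\sum_eX_e^2\|\sum_e\|Y_e\|_F^2$. We apply this to
$\sum_eB_eR_e$ and to the transpose of $\sum_eR_eO_e$, and conclude from
\eqref{eq:rem} that
\begin{equation}\label{eq:Omega}
\Bigl\|\sum_eB_e^2-\Omega\Bigr\|_F^2\le Cd/k^3 .
\end{equation}

It remains to approximate $\Omega$ by a Laplacian. Put $p_{il}=\mu_it_i$ for
$l\in N_i$ and $p_{il}=0$ otherwise, and let $p_l=\sum_ip_{il}$. We omit those
$l$ with $p_l=0$, and set $m_l=p_l^{-1}\sum_ip_{il}G_i$. Define $\Lambda$ by
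\[
\overline\Lambda=\sum_{l,i}p_{il}(G_i-m_l)^{\otimes2}
=\sum_l\sum_{i<i'}\frac{p_{il}p_{i'l}}{p_l}(G_i-G_{i'})^{\otimes2}.
\]
The second expression shows that, once copies of a vertex are identified,
$\Lambda$ is a Laplacian on pairs with a common neighbor. A second moment is
smallest about the mean, so by \eqref{eq:thr},
\[
\overline\Lambda\preceq\sum_{l,i}p_{il}(G_i-G_l)^{\otimes2}
\preceq\frac{128}k\cdot2\sum_{f\in J}A_f\preceq\frac CkI .
\]
The matrix $\overline\Lambda-\Pi\overline\Lambda\Pi$ has rank at most $16d/k$ and
norm at most $C/k$. Its squared Frobenius norm is therefore at most $Cd/k^3$.

Finally, $\sum_{l,i}p_{il}g_i^{\otimes2}=\Omega$, and so
$\Omega-\Pi\overline\Lambda\Pi=\sum_lp_l(\Pi m_l)^{\otimes2}=:R$. Thus
$0\preceq R\preceq\Omega$. By \eqref{eq:bessel},
\[
\tr R=\sum_l\frac1{p_l}\Bigl|\sum_i\frac{p_{il}}{\sqrt{kt_i}}\,a_i\Bigr|^2
\le\sum_l\frac{16}{p_l}\sum_ip_{il}\frac{\mu_i}k\le\frac{Cd}{k^2}.
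\]
Hence $\|R\|_F^2\le\|R\|\tr R\le Cd/k^3$. Together with \eqref{eq:Omega}, this
proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
The constants $C$ in this proof do not depend on $C_0$. Consider a round that
starts with $\sum_eA_e\preceq2I$. By Markov's inequality and \eqref{eq:res}, each
of the last two conditions in \eqref{eq:J} fails for at most $m/16$ edges. More
than $m/4$ edges meet the first condition, so at least $m/8\ge4kd$ meet all
three. Since $32d/m\le1/k$, Proposition~\ref{prop:dir} applies.

\emph{Progress.} A step moves only coordinates with $|x_e|<1-2h$, each by at most
$\frac32h$, so $x$ stays in $[-1,1]^m$. Because $u_e\perp x$, a step increases
$|x|^2$ by at least $h^2/16$. The round therefore has at most $16m/h^2$ steps.
Throughout, $\sum_ex_e=0$, so at most $m/(2-2h)\le0.55m$ coordinates can satisfy
$x_e\ge1-2h$. At the end of the round, at least $m/5$ coordinates thus satisfy
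$x_e\le-1+2h$, and these edges are deleted. Summing a geometric series bounds the
total number of steps by $40d^2/h^2$.

\emph{Spectral error.} If $Z$ is symmetric and $\|Z\|\le\frac12$, then
$(I-Z)^{-1}\preceq I+Z+2Z^2$. Apply this to $Z=\pm M_\pm^{1/2}YM_\pm^{1/2}$,
keeping $\theta$ fixed. For symmetric $Y$ with $\|Y\|\le1/(2d)$ we get
\[
\Phi(X+Y)\le\Phi(X)+\tfrac1m\langle Y,M_+^2-M_-^2\rangle+2\Psi(Y).
\]
For $Y=\pm hB_e$, the linear term vanishes by the choice of $\mathcal U$. By
\eqref{eq:frame}, \eqref{eq:J} and \eqref{eq:res},
\[
\sum_{e\in J_0}\Psi(B_e)\le\frac{49}m\sum_{f\in J}\sum_\pm
(v_f^\top M_\pm v_f)(v_f^\top M_\pm^2v_f)\le C\sqrt{d/m}.
\]
As $|J_0\setminus J_1|\ge kd/2\ge m/128$, every $e\in J_1$ has
$\Psi(B_e)\le Cm^{-1}\sqrt{d/m}$. We have $\Phi(0)=2\sqrt{2d/m}$, and there are
at most $16m/h^2$ steps. Hence $\|B(x)\|\le\Phi(B(x))\le C\sqrt{d/m}$ throughout
the round.

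\emph{Summing over rounds.} The values of $m$ decrease geometrically and exceed
$C_0d/\eps^2$. This gives $\|H_t\|\le C\eps/\sqrt{C_0}$. Setting the small weights
to zero at the end of a round subtracts a positive semidefinite matrix of norm at
most $4h$ from $\overline D+\sum_e(1+x_e)A_e$. Let $\Gamma$ be the sum of these
matrices. The next round starts with $\sum_eA_e\preceq I+H_t\preceq2I$, which
justifies our initial assumption by induction. There are at most $d^2$ rounds, so
$\|\Gamma\|\le4d^{-2}\le\eps^3/100$.

Within a round, the factors $h^2/(kd)$ sum to at most $16m/(kd)\le1024$. Also
\[
\mathcal C_t(H_{t+1}-H_t)
=\frac{h^2}{kd}\Bigl(\sum_{e,f\in J_1}\langle B_e,B_f\rangle^2\Bigr)^{1/2}.
\]
By Proposition~\ref{prop:dir}, a round contributes at most $C/k$ to $\|V_t\|$ and
to $\|\overline L\|$. It contributes at most $C\sqrt d\,k^{-3/2}$ to
$\|V-\overline L\|_F$ and to $\sum_t\mathcal C_t(H_{t+1}-H_t)$. Over all rounds
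these sum to at most $C\eps^2/C_0$ and $C\sqrt d\,\eps^3$, respectively. Taking
$C_0$ large completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}: upper bounds}

The KL divergence has no triangle inequality. We therefore add up the effects of
the steps in the quadratic Wasserstein distance $W_2$ and convert at the end. Fix
$n$ and write $\gamma_S=\mathcal N(0,S)^{\otimes n}$. We use the joint convexity
of $W_2^2$ and three standard facts about laws on $\RR^{nd}$:
\begin{align}
W_2(\mu,\gamma_I)^2&\le2\KL(\mu\|\gamma_I)\le2\chi^2(\mu\|\gamma_I),
\label{eq:tal}\\
\KL(\mu*\gamma_{I/2}\,\|\,\nu*\gamma_{I/2})&\le W_2(\mu,\nu)^2,\label{eq:conv}\\
W_2(\gamma_S,\gamma_{S'})&\le\sqrt n\,\|S-S'\|_F
\qquad(S,S'\succeq\tfrac14I).\label{eq:gauss}
\end{align}
The first inequality in \eqref{eq:tal} is Talagrand's \citep{Tal96}. For
\eqref{eq:conv}, apply joint convexity of KL to a coupling of $\mu$ and $\nu$,
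using $\KL(\mathcal N(a,I/2)\|\mathcal N(b,I/2))=|a-b|^2$. For \eqref{eq:gauss},
apply $S^{1/2}$ and $S'^{1/2}$ to the same standard Gaussian vectors, and note
that the square root is $1$-Lipschitz in Frobenius norm on
$\{S\succeq\frac14I\}$.

\begin{lemma}[One step]\label{lem:step}
Let $Y$ be a finitely supported random symmetric matrix with $\EE Y=0$ and
$\|Y\|_F\le\rho$, where $n\rho^2\le\frac14$. If $0\prec S\preceq I$, then
\[
W_2\bigl(\gamma_S,\ \EE\,\gamma_{S+S^{1/2}YS^{1/2}}\bigr)
\le C\bigl(n\,\mathcal C(Y)+n^{3/2}\rho^3\bigr).
\]
\end{lemma}

\begin{proof}
Multiplication by $S^{1/2}$ is a contraction, so we may take $S=I$. Let $Y'$ be
an independent copy of $Y$, and put $X=YY'$. The usual second-moment computation
for Gaussian mixtures gives
\[
1+\chi^2(\EE\gamma_{I+Y}\|\gamma_I)=\EE\det(I-X)^{-n/2}
=\EE\exp\Bigl(\frac n2\sum_{j\ge1}\frac{\tr(X^j)}j\Bigr).
\]
Since $|\tr(X^j)|\le\rho^{2j}$, the right-hand side equals
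\[
1+\frac n2\EE\tr X+\frac n4\EE\tr(X^2)+\frac{n^2}8\EE(\tr X)^2+O(n^3\rho^6).
\]
Here $\EE\tr X=0$ and $\EE(\tr X)^2=\mathcal C(Y)^2$. By Cauchy--Schwarz,
\[
\EE\tr(X^2)=\sum_{i,j,p,q}\EE[Y_{ij}Y_{pq}]\,\EE[Y_{jp}Y_{qi}]\le\mathcal C(Y)^2 .
\]
Now apply \eqref{eq:tal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each output is $D$ plus a Laplacian, and is therefore an \MTP{} precision matrix.
The claims about edges follow from the stopping rule, Theorem~\ref{thm:bss} and
Proposition~\ref{prop:dir}(b). By Proposition~\ref{prop:path},
\begin{equation}\label{eq:out}
\overline{K^\circ}=I+H-\Gamma,\qquad
\overline{\Kt}=I+H+\overline L+\Gamma',\qquad
\|\Gamma'\|\le\|\Gamma\|+\eps\|\overline L\|\le\eps^3/50 .
\end{equation}
Both matrices are within $\eps/10$ of $I$ in operator norm. This proves (i). It
also bounds the KL divergence between $P_{\Kh}$ and the law of either output by
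$Cd\eps^2$, in both directions and on every run. By convexity, (ii) holds for
$n>\eps^{-4}$. Assume from now on that $n\le\eps^{-4}\le d^2$.

Consider the martingale
\[
S_t=\tfrac12I-H_t+H_t^2-V_t .
\]
It starts at $\frac12I$ and satisfies $\frac14I\preceq S_t\preceq I$. Let $S$ be
its final value. With $\Delta=H_{t+1}-H_t$, the normalized increment is
\[
Y=S_t^{-1/2}(S_{t+1}-S_t)S_t^{-1/2}
=\mathcal T(\Delta)+S_t^{-1/2}(\Delta^2-\EE_t\Delta^2)S_t^{-1/2},
\]
where $\mathcal T(\Delta)=S_t^{-1/2}(-\Delta+H_t\Delta+\Delta H_t)S_t^{-1/2}$.
Given the past, $\mathcal T$ is a fixed linear map of norm at most $5$ with
respect to $\|\cdot\|_F$. Since $\|\Delta\|_F\le h$, the second summand has
Frobenius norm at most $8h^2$. Therefore $\|Y\|_F\le6h$ and
$\mathcal C_t(Y)\le25\,\mathcal C_t(\Delta)+Ch^3$. Lemma~\ref{lem:step} gives
\[
\tau_t:=W_2(\gamma_{S_t},\EE_t\gamma_{S_{t+1}})
\le Cn\,\mathcal C_t(\Delta)+Cn^{3/2}h^3 .
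\]
By Proposition~\ref{prop:path}, on every run
\[
\sum_t\tau_t\le Cn\sqrt d\,\eps^3+Cn^{3/2}d^2h\le Cn\sqrt d\,\eps^3,
\]
because $\sqrt n\,d^2h\le1/d\le\sqrt d\,\eps^3$.

The runs form a finite tree. At each node, the triangle inequality and the
convexity of $W_2^2$ give
\[
W_2(\gamma_{S_t},\EE_t\gamma_S)
\le\tau_t+\max W_2(\gamma_{S_{t+1}},\EE_{t+1}\gamma_S),
\]
where the maximum is over the children of the node. Induction from the leaves
yields
\begin{equation}\label{eq:W}
W_2(\gamma_{I/2},\EE\gamma_S)\le Cn\sqrt d\,\eps^3 .
\end{equation}

Let $K$ be either output. Multiplying the observations by $\Kh^{1/2}$ turns
$P_{\Kh}^{\otimes n}$ into $\gamma_{I/2}*\gamma_{I/2}$. It turns $Q_n(K)$ into
$(\EE\gamma_{S_K})*\gamma_{I/2}$, where
$S_K=\overline K^{\,-1}-\frac12I\succeq\frac14I$. Expanding the inverses in
\eqref{eq:out}, with errors in operator norm, we find
\[
S_{\Kt}=\tfrac12I-H+H^2-\overline L+O(\eps^3)=S+(V-\overline L)+O(\eps^3),
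\qquad S_{K^\circ}=S+O(\eps^2).
\]
On every run, then, $\|S_{\Kt}-S\|_F\le C\sqrt d\,\eps^3$ and
$\|S_{K^\circ}-S\|_F\le C\sqrt d\,\eps^2$. By \eqref{eq:gauss}, \eqref{eq:W} and
convexity,
\[
W_2(\gamma_{I/2},\EE\gamma_{S_{\Kt}})^2\le Cn^2d\eps^6,\qquad
W_2(\gamma_{I/2},\EE\gamma_{S_{K^\circ}})^2\le C(n^2d\eps^6+nd\eps^4).
\]
Inequality \eqref{eq:conv} now proves (ii), in both directions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Pinsker's inequality gives
$\TV(P_{\Kh}^{\otimes n},Q_n(\Kt))\le Cn\sqrt d\,\eps^3$. For the first claim,
take $\eps=c(\alpha/(n\sqrt d))^{1/3}$. For the second, let
$f_0=f-\int f\,dP_{\Kh}$. The expectation in question is the integral of
$f_0(y_1)f_0(y_2)$ against $Q_2(\Kt)-P_{\Kh}^{\otimes2}$. It is at most twice the
total variation distance between these laws.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}: lower bounds}

We use the Donsker--Varadhan inequality
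$\KL(P\|Q)\ge\EE_Pg-\log\EE_Qe^g$. A bound on $\EE e^g$ that holds for every
component of a mixture $Q$ also holds for $Q$. We need two such bounds.

First, let $y\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq2I$, and let
$T\succeq-\frac18I$ be symmetric. Since $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$,
\begin{equation}\label{eq:quad}
\log\EE e^{-y^\top Ty}=-\tfrac12\log\det(I+2\Sigma^{1/2}T\Sigma^{1/2})
\le-\langle T,\Sigma\rangle+8\|T\|_F^2 .
\end{equation}
Second, let $(\zeta_a)$ be finitely many centered, jointly Gaussian vectors.
Suppose that their joint covariance is at most $p\ge1$ times its block-diagonal
part in the Loewner order. Theorem 1 of \citep{CDP15} gives
$\EE\prod_af_a(\zeta_a)\le\prod_a(\EE f_a(\zeta_a)^p)^{1/p}$ for nonnegative
$f_a$. We use only bounded continuous $f_a$, for which singular covariances are
covered by a limit. For continuous $\phi_a\ge0$ and $s>0$, it follows that
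\begin{equation}\label{eq:dec}
\log\EE e^{-s\sum_a\phi_a(\zeta_a)}
\le-s\sum_a\EE\phi_a(\zeta_a)+\frac{ps^2}2\sum_a\EE\phi_a(\zeta_a)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof constants may depend on $\kappa$, and $\eps$ is small in terms of
$\kappa$. Put $N=\lceil6\kappa/\eps^2\rceil$ and
$r=\lfloor d/(3N)\rfloor\ge d/(6N)$. Then $N\asymp\eps^{-2}$ and
$r\asymp d\eps^2$. Take $r$ disjoint complete bipartite graphs, each with $2N$
left and $N$ right vertices, and leave the other vertices isolated. Let $L_0$ be
the unweighted Laplacian of this graph, and set
\[
\Kh=L_0/N+\delta I,\qquad\delta=d^{-2}.
\]
Then $\|\Kh\|\le4$. Let $\bd(\cdot)$ keep the $r$ diagonal blocks of size $3N$
and set all other entries to zero.

Fix an admissible value of $K$, and put $H=\overline K-I$ and $Z=(I+H)^{-1}-I$.
After multiplication by $\Kh^{1/2}$, an observation $y$ has law $\mathcal N(0,I)$
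under $\Kh$ and $\mathcal N(0,I+Z)$ under $K$. We write $\EE_0$ and $\EE_K$ for
the two expectations. All test statistics below are independent of $K$. We have
\[
\|H\|\le\eps,\qquad\|Z\|\le2\eps,\qquad\|Z+H\|\le2\eps^2,\qquad
\|Z+H-H^2\|\le2\eps^3 .
\]
The matrix $\Kh$ has $2N^2r$ edges, while $K$ has at most
$\kappa d/\eps^2\le N^2r$. Hence $\|\bd(K-\Kh)\|_F^2\ge2r$. Since $\Kh$ is block
diagonal and $\|\bd(Z+H)\|_F^2\le12Nr\eps^4=O(\eps^2r)$, we get
\begin{equation}\label{eq:far}
\|\bd H\|_F^2\ge r/8,\qquad\|\bd Z\|_F^2\ge r/16 .
\end{equation}
Part (iii) follows from $\KL(P_{\Kh}\|P_K)\ge\|H\|_F^2/8$.

\emph{Part (i) for $n=1$.} Let $y_b$ and $Z_b$ be the parts of $y$ and $Z$ on
block $b$. Put $\phi_b=(|y_b|^2-3N-2)^2$. Then
\[
\EE_K\phi_b=6N+4+(\tr Z_b)^2+2\|Z_b\|_F^2 .
\]
Since $(\tr Z_b)^2=O(N)$ and the fourth central moment of $|y_b|^2$ is $O(N^2)$,
we also have $\EE_K\phi_b^2=O(N^2)$. Let $F=\sum_b(\phi_b-6N-4)$, so that
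$\EE_0F=0$. By \eqref{eq:far} and \eqref{eq:dec} with $p=3$,
\[
\log\EE_Ke^{-sF}\le-sr/8+Cs^2N^2r .
\]
Taking $s=c/N^2$ and $g=-sF$ gives $\mathcal D_1\ge cr/N^2\ge cd\eps^6$. The same
bound shows that the event $\{F\le r/16\}$ has probability at most $e^{-cr/N^2}$
under every admissible $K$. Under $\Kh$ the blocks are independent, so its
probability is at least $1-CN^2/r$ by Chebyshev's inequality. This proves the
total variation bound.

\emph{Part (i) for $n\ge2$.} We use a split-sample version of the covariance
statistic studied in \citep{CM13}. Let $\ell=\lfloor n/2\rfloor$. Let $U$ and
$U'$ be the sums of $\bd(yy^\top-I)$ over two disjoint groups of $\ell$
observations. For $0<s\le1/(16\ell)$ put
\[
g=-s\langle U,U'\rangle-8\ell s^2\|U\|_F^2 .
\]
As $U\succeq-\ell I$, we may apply \eqref{eq:quad} to the second group with
$T=sU$. We then apply it to the first group with $T=s\ell\bd Z$. This gives
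\[
\log\EE_Ke^g\le\log\EE_Ke^{-s\ell\langle U,Z\rangle}
\le(-s\ell^2+8s^2\ell^3)\|\bd Z\|_F^2\le-s\ell^2r/32 .
\]
On the other hand, $\EE_0\|U\|_F^2=3N(3N+1)\ell r$, so
$\EE_0g\ge-96s^2\ell^2N^2r$. With $s=c/\max\{N^2,\ell\}$ we obtain
$\mathcal D_n\ge cr\min\{\ell^2/N^2,\ell\}$, which completes (i).

\emph{Part (ii).} In view of (i), it suffices to prove
$\mathcal D_n\ge cnd\eps^4$. Let $\Pi_1$ project onto the vectors that are
supported on left vertices and sum to zero in each block. Define $\Pi_2$ in the
same way for right vertices. On their ranges $\Kh$ acts as $1+\delta$ and
$2+\delta$, respectively. Put $\sigma_{ab}=\|\Pi_aH\Pi_b\|_F^2$. The matrix $H$
is now block diagonal, and $\Pi_1+\Pi_2$ omits only two dimensions of each block.
By \eqref{eq:far},
\begin{equation}\label{eq:sig}
\sigma_{11}+2\sigma_{12}+\sigma_{22}\ge r/8-O(\eps^2r).
\end{equation}

Our first statistic detects the bias of the covariance. Let
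\[
T=\beta\Pi_2-\Pi_1,\qquad
\beta=\frac{(2+\delta)(1-\frac1{2N})}{(1+\delta)(1-\frac1N)}\in[\tfrac32,3].
\]
This choice makes $b_e^\top\overline Tb_e=0$ for every edge $e$ of $\Kh$. The
matrix $K-\Kh$ is a linear combination of the corresponding $b_e^{\otimes2}$,
plus $\diag((K-\Kh)\one)$. Since $\Kh\one=\delta\one$, we have
$|(K-\Kh)\one|\le2\eps\sqrt{\delta d}$, so this vector has $\ell_1$ norm at most
$2\eps$. As $\|\overline T\|\le3$, it follows that
$|\langle T,H\rangle|=|\langle\overline T,K-\Kh\rangle|\le6\eps$. Using
$Nr\eps^3=O(\eps r)$, we obtain
\begin{equation}\label{eq:bias}
\langle T,Z\rangle=\beta\|\Pi_2H\|_F^2-\|\Pi_1H\|_F^2+O(\eps r)
\ge\tfrac12\sigma_{12}+\tfrac32\sigma_{22}-\sigma_{11}-O(\eps r).
\end{equation}

Our second statistic detects $\sigma_{11}$. For a left vertex $i$, let $q_i$ be
the $i$th column of $\Pi_1$, normalized to unit length. No edge joins two left
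vertices, so $\Pi_1H\Pi_1=\Pi_1\diag(\lambda)\Pi_1$ for a vector $\lambda$ on the
left vertices. On these vertices, the entrywise square $\Theta$ of $\Pi_1$
satisfies $\Theta\succeq(1-\frac1N)I\succeq\frac12I$. Also
$\sigma_{11}=\lambda^\top\Theta\lambda$, and the diagonal of $\Pi_1H\Pi_1$ is
$\Theta\lambda$. Therefore
$\sum_i(q_i^\top Hq_i)^2\ge|\Theta\lambda|^2\ge\sigma_{11}/2$, and
\begin{equation}\label{eq:kurt}
\sum_i(q_i^\top Zq_i)^2\ge\sigma_{11}/4-O(\eps^2r).
\end{equation}
Put $\zeta_i=\langle q_i,y\rangle$. Then
$\EE_K(\zeta_i^2-3)^2=6+3(q_i^\top Zq_i)^2$. The statistic
\[
F=y^\top Ty-\tr T+2\sum_i\bigl((\zeta_i^2-3)^2-6\bigr)
\]
has $\EE_0F=0$. By \eqref{eq:sig}, \eqref{eq:bias} and \eqref{eq:kurt},
\[
\EE_KF\ge\tfrac12(\sigma_{11}+\sigma_{12}+3\sigma_{22})-O(\eps r)\ge r/64 .
\]
The covariance of $(\zeta_i)$ is at most $4I$, and its diagonal entries are at
least $\frac23$, so \eqref{eq:dec} applies with $p=6$. Separate the two parts of
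$F$ by Cauchy--Schwarz, and apply \eqref{eq:quad} and \eqref{eq:dec}. For
$0<s\le\frac1{16}$ this gives
\[
\log\EE_Ke^{-sF}\le-sr/64+Cs^2Nr .
\]
Take $s=c/N$, and let $g$ be the sum of $-sF$ over the $n$ observations. They are
independent given $K$, so $\mathcal D_n\ge cnr/N\ge cnd\eps^4$.
\end{proof}

\end{document}
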